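\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{The Limits of Design Sensitivity in Weighted Observational Studies with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmenting a weighted estimator with an outcome model can make a study more robust to unmeasured confounding. When $n$ units have $p=n^{\gamma}$ weakly prognostic covariates and $\gamma>1$, no useful outcome model can be fitted. We show that robustness can be gained from these covariates anyway, and we determine exactly how much. For known weights and a broad class of sensitivity models, we find the largest design sensitivity that any test can attain in a Gaussian single-index favorable situation. It is a step function of $\gamma$ whose jumps can occur only at $3/2,\,5/4,\,7/6,\ldots$. Away from these values, a single procedure attains it. The procedure is valid in finite samples, whatever the distribution of the prognostic covariates among controls. With linear Gaussian outcomes, the variance-based sensitivity model keeps the entire benefit of an oracle outcome model for $\gamma<3/2$ and none of it for $\gamma>3/2$. The marginal sensitivity model passes through infinitely many steps, and loses an amount of exact order $\gamma-1$ as soon as $\gamma$ exceeds one.
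\end{abstract}

\section{Introduction}

Covariates that predict the outcome protect an observational study against hidden bias, because they leave less variation for an omitted confounder to exploit \citep{rosenbaum2005}. \citet{hsp2023} quantified this protection for weighted studies using design sensitivity, the amount of confounding at which the large-sample power of a sensitivity analysis collapses \citep{rosenbaum2004}. They showed how augmentation with a fixed outcome model changes design sensitivity, and found that the variance-based and marginal sensitivity models respond to it differently. In practice the outcome model has to be learned. If the signal is spread over many more covariates than there are units, as can happen with genetic data or health records, it cannot be learned, and the protection appears to be lost.

This paper shows that it need not be lost. A sensitivity analysis does not require a good outcome model. It requires only evidence that one exists, and this evidence takes far fewer observations. We ask for the largest design sensitivity available to any procedure, and answer the question exactly.

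We make three contributions. First, we construct a sensitivity analysis that multiplies together independent outcome models, each of which is almost pure noise. Given the weights and a moment bound on weights and outcomes, it is valid at every sample size, simultaneously for a large class of sensitivity models. Its validity rests on no outcome model and on no condition on the covariance, tails or dimension of the prognostic covariates.

Second, we prove that this procedure has the optimal design sensitivity. With $p=n^\gamma$ covariates, the optimum is given by a fixed-dimensional moment problem of order $k$, where $k$ is the largest even integer below $1/(\gamma-1)$. The converse applies to all tests, with no restriction on their form or running time.

Third, we use this result to separate the two sensitivity models studied by \citet{hsp2023}. In a high-dimensional version of their Gaussian example, the variance-based model reaches its oracle design sensitivity with about $p^{2/3}$ units. The marginal sensitivity model requires $p^{1-o(1)}$ units, and we find the exact order of its loss with fewer.

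Section 2 gives notation and reviews earlier work. Section 3 presents the procedure and the optimality theorem. Section 4 compares the two sensitivity models, and Section 5 concludes. All proofs are in Appendix A.

\section{Background}

\subsection{Set-Up, Notation, and Assumptions}

We observe $n$ independent copies of $(X,Z,Y)$, where $Z$ indicates treatment and $Y=ZY(1)+(1-Z)Y(0)$. Write $\E_0$ for expectation given $Z=0$. Treatment is ignorable given $X$ and an unobserved $U$. The weight $w$ is the density ratio of $X$ between treated and control units, that is, the treatment odds scaled so that $\E_0w=1$. The ideal weight $w^*$ is the corresponding ratio for $(X,U)$, so $\E_0(w^*\mid X)=w$. Let
\[
\tau(w):=\E(Y\mid Z=1)-\E_0(wY).
\]
The average treatment effect on the treated (ATT) is $\tau(w^*)$.

\begin{assumption}[Sampling Model]\label{as:sampling}
The covariates are $X=(V,H)$, where $V$ has fixed dimension and $H\in\R^p$. The weight $w$ is known and is recorded as the first coordinate of $V$. For a stated constant $K$, $\E(Y^2\mid Z=1)\le K$ and $\E_0(w^4+Y^4)\le K$.
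\end{assumption}

The vector $V$ holds the few covariates singled out in advance, and $H$ holds the rest. Treating the weights as known isolates the cost of not knowing the outcome model. We write $L=(V,Y)$, and $[x]_B$ for $x$ clipped to $[-B,B]$.

\subsection{Review: Sensitivity Models and Sharp Bias Bounds}

We consider sensitivity models of the form
\[
\nu(\Gamma,w):=\big\{w^*:\ \E_0(w^*\mid X)=w,\ \ \E_0f_\Gamma(w^*,w)\le0\big\},
\]
and associate with each the loss $\ell_\Gamma(w,r):=\sup_u\{(u-w)r-f_\Gamma(u,w)\}$.

\begin{assumption}[Convex Sensitivity Model]\label{as:model}
The function $f_\Gamma$ takes values in $(-\infty,\infty]$ and is nonincreasing in $\Gamma$. For each $w\ge0$, $f_\Gamma(\cdot,w)$ is convex, lower semicontinuous and minimized at $w$, with $f_\Gamma(w,w)\le0$. The loss is continuous, and $\ell_\Gamma(w,r)\le C_\Gamma(1+w^2+r^2)$.
\end{assumption}

Under this assumption $\ell_\Gamma(w,\cdot)$ is convex, nonnegative and minimized at zero. The worst-case bias is the smallest loss achievable by an outcome model.

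\begin{lemma}[Sharp Bias Bound]\label{lem:sharp}
Under Assumptions \ref{as:sampling} and \ref{as:model}, if $Q$ is the law of $(X,Z,Y)$, then
\begin{equation}\label{eq:xi}
\max_{w^*\in\nu(\Gamma,w)}\{\tau(w)-\tau(w^*)\}
=\xi_\Gamma(Q):=\inf_{\lambda>0,\ g}\ \E_0\,\lambda\,\ell_\Gamma\Big(w,\frac{Y-g(X)}{\lambda}\Big).
\end{equation}
\end{lemma}

This is standard convex duality; for the marginal sensitivity model see \citet{dornguo2023} and \citet{tan2024}. A sensitivity analysis at $\Gamma$ is therefore a test of
\[
\mathcal H_\Gamma:=\{Q\text{ satisfying Assumption \ref{as:sampling}}:\ \tau(w)\le\xi_\Gamma(Q)\},
\]
the set of observed-data laws for which the model permits a nonpositive effect.

\subsection{Example: The Variance-based Sensitivity Model}

The model of \citet{huangpimentel2022} requires $\var_0(w^*)\le\var_0(w)/(1-R^2)$. It corresponds to $f(u,w)=(u-w)^2-\frac{R^2}{1-R^2}(w-1)^2$, and
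\begin{equation}\label{eq:vbm}
\xi_{R^2}(Q)=\Big\{\frac{R^2}{1-R^2}\,\var_0(w)\,\inf_g\E_0(Y-g(X))^2\Big\}^{1/2}.
\end{equation}
Like the Cauchy--Schwarz bounds used in practice, this version does not impose $w^*\ge0$. Setting $f=\infty$ for $u<0$ gives a smaller model that also satisfies Assumption \ref{as:model}. Section 3 covers both versions, and the closed forms in Section 4 refer to \eqref{eq:vbm}.

\subsection{Example: The Marginal Sensitivity Model}

The model of \citet{tan2006} and \citet{zhao2019} requires $w/\Lambda\le w^*\le\Lambda w$. Here $f$ is zero on this interval and infinite elsewhere, and
\begin{equation}\label{eq:msm}
\xi_\Lambda(Q)=\inf_g\E_0\,w\,\rho_\Lambda(Y-g(X)),\qquad
\rho_\Lambda(r):=(\Lambda-1)r_++(1-\Lambda^{-1})r_-.
\end{equation}
Any conditional $\Lambda/(1+\Lambda)$ quantile attains the infimum.

\subsection{From Augmentation to Optimal Design Sensitivity}

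Power is computed in a favorable situation, with a treatment effect and no hidden bias. The next assumption is used only for power, never for validity.

\begin{assumption}[Favorable Situation]\label{as:fav}
Assumption \ref{as:sampling} holds, $\log p/\log n\to\gamma\in[0,\infty)$, and $H\sim N(0,I_p)$ is independent of $(V,Z)$. For an unknown unit vector $\theta$, let $S=\theta^\top H$. Given $(X,Z)$, the outcome $Y(0)$ has a density $q(y\mid V,S)$, with respect to some $\sigma$-finite measure, that is positive and continuous in $S$. Also $Y(1)=Y(0)+\tau$ with $\tau>0$, $\E_0e^{a|Y|}<\infty$ for some $a>0$, and $c_0:=\E_0(SY)\ne0$. The law of $(V,Z,S,Y)$ does not depend on $n$ or $\theta$.
\end{assumption}

This allows continuous or discrete outcomes and nonlinear links. Let $P_\theta$ be the resulting law of the data. We call $\widetilde\Gamma$ the \emph{optimal design sensitivity} if two conditions hold. For $\Gamma<\widetilde\Gamma$, some level-$\alpha$ test of $\mathcal H_\Gamma$ has power tending to one uniformly in $\theta$. For $\Gamma>\widetilde\Gamma$, every test of asymptotic level $\alpha$ has worst-case power at most $\alpha+o(1)$.

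Ordinary augmentation cannot exploit $H$ when $\gamma>1$. Even if $S$ were revealed for a planning sample of $n$ units, we would learn only the projection of $\theta$ on the span of their covariates. This projection has expected squared length $n/p\to0$.

It is known, however, that the quality of the best predictor can be easier to estimate than the predictor. \citet{dicker2014} and \citet{verzelen2018} estimate explained variance from about $\sqrt p$ observations when the covariance is known. \citet{kong2018}, the closest precedent for our work, use polynomial statistics to handle unknown covariance and Gaussian logistic models with sublinear samples. They prove matching lower bounds for linear regression and raise the question of general losses. \citet{chen2024} use moment methods for treatment effects when $p$ is proportional to $n$. These results all restrict the covariate distribution. Within sensitivity analysis, \citet{tan2024} treats high-dimensional covariates under sparsity, and the bounds of \citet{dgk2021} stay valid, but are generally conservative, when the outcome quantiles are not learned. To our knowledge, the best attainable bound in that case has not been determined.

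\section{Optimal Design Sensitivity for Weighted Studies}

\subsection{A Sensitivity Analysis without a Fitted Outcome Model}

For a law $\mu'$ of $(V,Y,S)$ with $S$ scalar, define $\xi_\Gamma(\mu')$ by the infimum in \eqref{eq:xi}, with $g$ a function of $(V,S)$. If $T$ is any function of $H$, then $\xi_\Gamma(Q)$ is at most the value of $\xi_\Gamma$ at the control law of $(V,Y,T)$. We build a confidence set for such a law without ever evaluating $T$.

Let $\psi_1=1$, and let $\psi_2,\psi_3,\ldots$ be a sequence that is dense, in the supremum norm, among the continuous compactly supported functions of $L$ with values in $[0,1]$. Let $n\ge3$, and let $n_0$ and $n_1$ be the numbers of control and treated units.

\begin{enumerate}[label=Step \arabic*.,leftmargin=*]
\item Put $J=\lceil\log n\rceil$. Form disjoint folds $I_0,\ldots,I_J$ of controls, each of size $m=\lfloor n_0/(J+1)\rfloor$. Set
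\[
t=\log(28n^3/\alpha),\qquad B=(\log n)^3\sqrt{n+p},\qquad M=B\sqrt{2t/m}.
\]
\item For $1\le l\le J$, let $A_l$ be the $m\times m$ matrix with entries $[Y_uH_u^\top H_i]_B$, for $i\in I_0$ and $u\in I_l$. Let $\hat s_{li}$ be the mean of row $i$. Check that
\begin{equation}\label{eq:check}
\max_{l,i}|\hat s_{li}|\le2M\qquad\text{and}\qquad\max_l\|A_l\|_{\rm op}\le mM.
\end{equation}
\item For $1\le a\le J$ and $0\le j\le J$, compute
\[
\hat m_{aj}=\frac1m\sum_{i\in I_0}\psi_a(L_i)\prod_{l=1}^j\hat s_{li},\qquad
\delta_j=(3j+2)(3M)^j\sqrt{t/m}.
\]
Let $\mathcal C_n$ contain the laws $\mu'$ with $\E_{\mu'}(w^4+Y^4)\le K$, $\E_{\mu'}|S|^J<\infty$, and $|\E_{\mu'}\psi_a(L)S^j-\hat m_{aj}|<\delta_j$ for all these $a,j$.
\item With $\hat\tau=n_1^{-1}\sum_iZ_iY_i-n_0^{-1}\sum_i(1-Z_i)w_iY_i$, report
\[
\hat\tau^-_\Gamma=\hat\tau-\sqrt{2K(n_0^{-1}+n_1^{-1})/\alpha}-\sup_{\mu'\in\mathcal C_n}\xi_\Gamma(\mu'),
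\]
where an empty supremum is zero. If $m<2$, $n_1=0$ or \eqref{eq:check} fails, report $-\infty$. Reject $\mathcal H_\Gamma$ when $\hat\tau^-_\Gamma>0$.
\end{enumerate}

In the favorable situation, $\hat s_{li}$ equals $c_0S_i$ plus noise of variance roughly $p/n$. A product of $j$ independent copies is nearly unbiased for $(c_0S_i)^j$. Averaging over units removes the noise when $(p/n)^j\ll n$, that is, when $\gamma<1+1/j$. The observable check \eqref{eq:check} takes the place of assumptions on $H$. Step 4 maximizes a concave functional over a convex set of laws on a space of fixed dimension.

\begin{theorem}[Finite-Sample Validity]\label{thm:valid}
Let $Q$ be any law satisfying Assumption \ref{as:sampling}. With probability at least $1-\alpha$,
\[
\hat\tau^-_\Gamma\le\tau(w)-\xi_\Gamma(Q)
\]
simultaneously for all $\Gamma$ and all sensitivity models satisfying Assumption \ref{as:model}.
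\end{theorem}

\subsection{The Optimal Design Sensitivity}

Let $\mu$ be the control law of $(V,Y,S)$ in the favorable situation. For even $k\ge0$, let $\mathcal M_k$ contain the laws $\mu'$ that give $L$ the same distribution as $\mu$ and satisfy, almost surely,
\[
\E_{\mu'}(S^j\mid L)=\E_\mu(S^j\mid L)\quad(j<k),\qquad\E_{\mu'}(S^k\mid L)\le\E_\mu(S^k\mid L).
\]
Define
\[
\xi_\Gamma^{(k)}:=\sup_{\mu'\in\mathcal M_k}\xi_\Gamma(\mu'),\qquad\xi_\Gamma^{(\infty)}:=\xi_\Gamma(\mu).
\]
Thus $\xi^{(0)}_\Gamma$ is the sharp bias bound when $H$ is discarded, and $\xi_\Gamma^{(\infty)}$ is the sharp bound of an oracle who knows the outcome distribution.

\begin{theorem}[Optimal Design Sensitivity]\label{thm:main}
Suppose Assumptions \ref{as:model} and \ref{as:fav} hold, and read $1/0$ as $\infty$.
\begin{enumerate}[label=(\alph*)]
\item Let $k$ be even with $\gamma<1+1/k$, or let $k=\infty$ with $\gamma\le1$. If $\xi_\Gamma^{(k)}<\tau$, then $\inf_\theta P_\theta(\hat\tau_\Gamma^->0)\to1$.
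\item Let $k$ be even with $\gamma>1+1/(k+2)$. If $\xi_\Gamma^{(k)}>\tau$, then every sequence of tests $\varphi_n$ with $\limsup_n\sup_{Q\in\mathcal H_\Gamma}\E_Q\varphi_n\le\alpha$ satisfies
\[
\limsup_n\int\E_{P_\theta}\varphi_n\,d\theta\le\alpha,
\]
where $d\theta$ is the uniform distribution on the unit sphere.
\item As $k\to\infty$, $\xi_\Gamma^{(k)}$ decreases to $\xi_\Gamma^{(\infty)}$.
\end{enumerate}
In particular, suppose $\Gamma\mapsto\xi^{(k)}_\Gamma$ crosses $\tau$ at a single point $\widetilde\Gamma_k$. Then the optimal design sensitivity is
\[
\widetilde\Gamma=\begin{cases}
\widetilde\Gamma_\infty,&\gamma\le1,\\
\widetilde\Gamma_k,&1+\frac1{k+2}<\gamma<1+\frac1k,\quad k=2,4,6,\ldots,\\
\widetilde\Gamma_0,&\gamma>3/2.
\end{cases}
\]
\end{theorem}

The estimating equation $\xi_\Gamma^{(k)}=\tau$ has the same form as that of \citet{hsp2023}, but it describes the best of all possible analyses. The procedure attains it without being told $k$, $\theta$ or the link.

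Only even orders matter. The highest matched moment, if odd, can be adjusted at no cost by moving a tiny amount of probability far into a tail. This is also why the last threshold is $p=n^{3/2}$, and not the $p=n^2$ familiar from problems with known covariance. Here the variance of the index must be learned as well as its covariance with the outcome.

\subsection{What the Data Cannot Reveal}

The main step in the converse is that two studies with matching conditional moments cannot be told apart. In the next statement $L$ may be any observed label.

\begin{theorem}[Indistinguishability]\label{thm:tv}
Let $\pi_0,\pi_1$ be laws of $(L,S)$ with the same distribution of $L$ and with all moments of $S$ finite. Suppose their conditional laws given $L$ agree outside a fixed interval $[-N,N]$ and share their first $q\ge1$ moments. Draw $\theta$ uniformly from the sphere. Independently draw $n$ pairs $(L_i,S_i)$ from $\pi_z$ and $n$ vectors $G_i\sim N(0,I_p)$, and put
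\[
H_i=S_i\theta+(I-\theta\theta^\top)G_i.
\]
If $\log p/\log n\to\gamma>1+1/(q+1)$, then the total variation distance between the laws of $(L_i,H_i)_{i\le n}$ for $z=0$ and $z=1$ tends to zero.
\end{theorem}

Moment matching is a classical route to lower bounds \citep{lepski1999}, and \citet{dks2017} hide moment-matched laws in a random direction to bound statistical query algorithms. Here both hypotheses contain a hidden direction, so the units are dependent under both and the likelihood ratio is a ratio of two mixtures. \citet{skeja2026} study other testing problems of this kind for low-degree polynomial tests. To cover all tests, we use a leave-one-out inequality (Lemma \ref{lem:loo}) that reduces the problem to predicting one unit's index when all the others are revealed.

\section{Implications for the Two Sensitivity Models}

\begin{example}[Linear Gaussian Outcomes]\label{ex:lin}
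Suppose Assumption \ref{as:fav} holds with
\[
Y(0)=\eta(V)+\beta S+\sigma\varepsilon,\qquad\beta\ne0,\quad\sigma>0,\quad\var_0(w)>0,
\]
where $\varepsilon$ is an independent standard normal variable. This includes the multivariate version of Example 3.1 of \citet{hsp2023}. There $V$ records the known logistic index and its weight, and $H$ is the orthogonal part of the standardized Gaussian covariates.
\end{example}

\subsection{Design Sensitivity in the Variance-based Sensitivity Model}

\begin{theorem}[A Single Transition for the Variance-Based Model]\label{thm:vbm}
In Example \ref{ex:lin}, the optimal design sensitivity for the model in \eqref{eq:vbm} is
\[
\widetilde R^2=\frac{\tau^2}{\tau^2+\sigma^2\var_0(w)}\ \ \text{if }\gamma<\tfrac32,\qquad
\widetilde R^2=\frac{\tau^2}{\tau^2+(\sigma^2+\beta^2)\var_0(w)}\ \ \text{if }\gamma>\tfrac32.
\]
\end{theorem}

For $1<\gamma<3/2$, the study has the design sensitivity it would have with the true outcome model, although no fitted model can explain a nonvanishing share of the variation due to $H$.

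\subsection{Design Sensitivity in the Marginal Sensitivity Model}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $z_\Lambda=\Phi^{-1}(\Lambda/(1+\Lambda))$ and $b(\Lambda)=(\Lambda-\Lambda^{-1})\phi(z_\Lambda)$.

\begin{theorem}[Infinitely Many Transitions for the Marginal Sensitivity Model]\label{thm:msm}
In Example \ref{ex:lin}, each equation $\xi^{(k)}_\Lambda=\tau$ has a unique root $\widetilde\Lambda_k$, and
\[
\xi_\Lambda^{(0)}=\sqrt{\sigma^2+\beta^2}\,b(\Lambda),\qquad
\xi_\Lambda^{(2)}\le\sigma\,\frac{\Lambda-1}{\sqrt\Lambda},\qquad
\xi_\Lambda^{(\infty)}=\sigma\,b(\Lambda).
\]
There are constants $0<c<C$, depending only on $(\beta,\sigma,\tau)$, such that
\[
\frac ck\le\widetilde\Lambda_\infty-\widetilde\Lambda_k\le\frac Ck\qquad(k=2,4,6,\ldots).
\]
Moreover, if $\gamma>1+1/(k+2)$ and $\Lambda>\widetilde\Lambda_\infty-c/k$, the conclusion of Theorem \ref{thm:main}(b) holds even for tests that need only be valid when $H\sim N(0,I_p)$ is independent of $(V,Z)$.
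\end{theorem}

The oracle design sensitivity is therefore attainable if and only if $\gamma\le1$, and the shortfall has exact order $\gamma-1$ as $\gamma\downarrow1$. The gain from $H$ can still be substantial. With $\tau=\sigma=1$ and $\beta=2$, discarding $H$ gives $\widetilde\Lambda_0\approx1.76$, while the oracle has $\widetilde\Lambda_\infty\approx3.72$. For every $\gamma<3/2$, our procedure reaches at least $(3+\sqrt5)/2\approx2.62$.

The two models differ because squared loss is a polynomial in the index, so two moments determine it. The loss $\rho_\Lambda$ has a kink, and no finite number of moments determines its expectation.

\section{Conclusion}

We have determined how much robustness to unmeasured confounding a weighted study can draw from many weakly prognostic covariates. A design that keeps only the covariates from which a predictive model can be fitted may give up design sensitivity. The amount that can be recovered depends on the sensitivity model, and is set by a moment problem whose order depends on $\log p/\log n$.

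Several questions remain. We treated the weights as known and did not determine the optimum at the critical values $\gamma=1+1/k$. Validity is general, but optimality is proved for Gaussian single-index favorable situations with a constant effect. Finally, the constants and logarithmic factors in our procedure are conservative. They do not affect design sensitivity, but would need to be reduced for use in moderate samples.

\appendix
\section{Proofs}

We drop the subscript $\Gamma$ and write $\ell^\lambda(w,r)=\lambda\ell(w,r/\lambda)$. Constants $c,C>0$ may change from line to line.

\subsection{Lemma \ref{lem:sharp} (Sharp Bias Bound) and Properties of $\xi$}

For $A>0$, convexity and the growth bound give
\begin{equation}\label{eq:clip}
\ell^\lambda(w,Y-[g]_A)\le\begin{cases}\ell^\lambda(w,Y-g),&\max(w,|Y|)\le A,\\ C_\lambda(1+w^2+Y^2),&\text{otherwise.}\end{cases}
\end{equation}
Letting $A\to\infty$ shows that bounded $g$ suffice in \eqref{eq:xi}. By almost sure approximation and dominated convergence, bounded continuous $g$ suffice.

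\begin{proof}[Proof of Lemma \ref{lem:sharp}]
The growth bound gives $f(u,w)\ge c(u-w)^2-C(1+w^2)$, so every $w^*\in\nu(\Gamma,w)$ is square integrable. By definition of $\ell$,
\[
(w^*-w)(Y-g)\le\lambda f(w^*,w)+\ell^\lambda(w,Y-g).
\]
Taking expectations shows that the bias $\E_0(w^*-w)Y$ is at most $\xi(Q)$.

For the reverse inequality, define $N(R)=\inf_{\lambda,g}\E_0\ell^\lambda(w,R-g(X))$ on square-integrable functions $R$ of $(X,Y)$, with $g$ square integrable. This functional is nonnegative, sublinear and bounded on the unit ball. By the Hahn--Banach and Riesz theorems, some $D\in L^2$ satisfies $\E_0DR\le N(R)$ for all $R$, with equality at $R=Y$. Since $N(\pm g(X))=0$, we have $\E_0(D\mid X)=0$.

Also $\E_0\{DR-\ell(w,R)\}\le0$ for all $R$. Let $R$ maximize $Dr-\ell(w,r)$ over finite sets of $r$ that increase to the rationals. Monotone convergence and the Fenchel--Moreau theorem give $\E_0f(w+D,w)\le0$. Hence $w^*=w+D$ lies in the model and has bias $N(Y)=\xi(Q)$.
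\end{proof}

When $w^*\ge0$, it is realized by the confounder $U=Y(0)$: give $(X,Y(0))$ among the treated the density $w^*$ relative to controls, and draw $Y(1)$ independently of $(Y(0),Z)$ given $X$.

\begin{lemma}[Continuity]\label{lem:cont}
On laws of $(V,Y,S)$ with $\E(w^4+Y^4)\le K$, the functional $\xi$ is nonnegative, concave and weakly upper semicontinuous. It is continuous in total variation among laws with a common distribution of $L$.
\end{lemma}

\begin{proof}
For bounded continuous $g$, the expectation of $\ell^\lambda(w,Y-g)$ is nonnegative and linear in the law. It is weakly continuous by uniform integrability. Taking the infimum proves the first statement.

Write $\ell^\lambda=\lambda\ell(w,0)+\bar\ell^\lambda$. By convexity, $\bar\ell^\lambda$ is nonnegative and nonincreasing in $\lambda$. Restricting to $\lambda\ge\epsilon$ therefore raises the infimum by at most $\epsilon\E\ell(w,0)$, and then $\bar\ell^\lambda\le C_\epsilon(1+w^2+r^2)$. Apply the argument for \eqref{eq:clip} to $\bar\ell^\lambda$. For $\mu_1,\mu_2$ with a common distribution of $L$, uniformly in $g$ and $\lambda\ge\epsilon$,
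\begin{align*}
\E_{\mu_1}\ell^\lambda(w,Y-[g]_A)\le{}&\E_{\mu_2}\ell^\lambda(w,Y-g)+C_{\epsilon,A}\,{\rm TV}(\mu_1,\mu_2)\\
&+C_\epsilon\E(1+w^2+Y^2)\ind\{\max(w,|Y|)>A\}.
\end{align*}
Choose $\epsilon$ small and then $A$ large, and exchange the roles of the two laws.
\end{proof}

\begin{lemma}[Limits of Moment Constraints]\label{lem:limit}
Let $k$ be even or infinite. Suppose $\E_{\mu_n}(w^4+Y^4)\le K$ and $\E_{\mu_n}\psi_a(L)S^j\to\E_\mu\psi_a(L)S^j$ for all $a$ and all integers $0\le j\le k$. Then $\limsup_n\xi(\mu_n)\le\xi^{(k)}$.
\end{lemma}

\begin{proof}
The conditions with $j=0$ imply weak convergence of the law of $L$. If $k=0$, replace $S$ by zero, which cannot decrease $\xi$, and apply Lemma \ref{lem:cont}.

If $2\le k<\infty$, the bounded $k$th moments make $(\mu_n)$ tight. Let $\mu'$ be a subsequential limit. Uniform integrability gives $\E_{\mu'}\psi_aS^j=\E_\mu\psi_aS^j$ for $j<k$, and Fatou's lemma gives $\E_{\mu'}\psi_aS^k\le\E_\mu\psi_aS^k$. By density of the $\psi_a$, $\mu'\in\mathcal M_k$, and Lemma \ref{lem:cont} applies.

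If $k=\infty$, the same argument shows that all conditional moments of $\mu'$ and $\mu$ agree. They determine the conditional law because $\E_\mu(e^{|S|}\mid L)<\infty$ almost surely. Thus $\mu'=\mu$.
\end{proof}

\subsection{Theorem \ref{thm:valid} (Finite-Sample Validity)}

We use the following two-sided form of Theorem 4 of \citet{maurer2009}. For $m\ge2$ i.i.d.\ variables in $[-R,R]$ with unbiased sample variance $\hat v$, the sample mean differs from its expectation by at most
\begin{equation}\label{eq:mp}
\sqrt{2\hat vt/m}+\frac{14Rt}{3(m-1)}
\end{equation}
with probability at least $1-4e^{-t}$.

\begin{proof}
Condition on the treatment indicators, and assume $m\ge2$ and $n_1\ge1$. Define
\[
s(h)=\E_0[YH^\top h]_B,\qquad T=[s(H)]_{3M},
\]
and let $\mu_T$ be the control law of $(V,Y,T)$. Then $\xi(Q)\le\xi(\mu_T)$ for every sensitivity model. We bound the probability that \eqref{eq:check} holds and $\mu_T\notin\mathcal C_n$.

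Write $s_i=s(H_i)$. By Hoeffding's inequality, $|\hat s_{1i}-s_i|\le M$ for all $i\in I_0$, except with probability $2me^{-t}$. Together with \eqref{eq:check}, this gives
\begin{equation}\label{eq:sbound}
|s_i|\le3M\quad\text{and}\quad T_i=s_i\qquad(i\in I_0).
\end{equation}

Fix $a,j$. Replacing one factor at a time,
\[
\hat m_{aj}-\frac1m\sum_{i\in I_0}\psi_a(L_i)s_i^j=\sum_{r=1}^j\Delta_r,\qquad
\Delta_r=\frac1m\sum_{i\in I_0}c_{ri}(\hat s_{ri}-s_i),
\]
where $c_{ri}=\psi_a(L_i)s_i^{r-1}\prod_{l=r+1}^j\hat s_{li}$. The vector $c_r$ does not depend on fold $I_r$. Given the other folds, $\Delta_r$ is the centered mean of the i.i.d.\ variables
\[
F_u=\frac1m\sum_{i\in I_0}c_{ri}[Y_uH_u^\top H_i]_B,\qquad u\in I_r,
\]
which are bounded by $B\|c_r\|_\infty$. So \eqref{eq:mp} bounds $|\Delta_r|$ except with probability $4e^{-t}$. Although $c_r$ is unobserved, \eqref{eq:check} controls the sample variance:
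\[
\hat v\le\frac{\|A_r^\top c_r\|_2^2}{m^2(m-1)}\le2M^2\|c_r\|_\infty^2.
\]
Also $\|c_r\|_\infty\le(3M)^{j-1}$ by \eqref{eq:check} and \eqref{eq:sbound}. Since $Bt/m=M\sqrt{t/(2m)}$, we obtain
\[
|\Delta_r|\le\Big(2+\frac{28}{3\sqrt2}\Big)M\|c_r\|_\infty\sqrt{t/m}\le3(3M)^j\sqrt{t/m}.
\]

Finally, by Hoeffding's inequality, the mean of $\psi_a(L_i)T_i^j$ over $I_0$ is within $(3M)^j\sqrt{2t/m}$ of its expectation, except with probability $2e^{-t}$. Adding the errors gives $|\hat m_{aj}-\E_0\psi_a(L)T^j|<\delta_j$. A union bound yields
\begin{equation}\label{eq:cover}
\Pr\{\eqref{eq:check}\text{ holds and }\mu_T\notin\mathcal C_n\}\le(2m+12J^3)e^{-t}\le\alpha/2.
\end{equation}
The estimator $\hat\tau$ has mean $\tau(w)$ and variance at most $K(n_0^{-1}+n_1^{-1})$. Chebyshev's inequality accounts for the remaining $\alpha/2$. Neither event involves the sensitivity model.
\end{proof}

\subsection{Theorem \ref{thm:tv} (Indistinguishability)}

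For $0<u<1$, generate units from $\pi_u=(1-u)\pi_0+u\pi_1$, and let $h=d(\pi_1-\pi_0)/d\pi_u$. Then $h_i=h(L_i,S_i)$ has mean zero, and $|h_i|\le1/\min(u,1-u)$. Write $O_i=(L_i,H_i)$ for an observed unit and $\bar O_i=(L_i,H_i,S_i)$ for a unit whose index is revealed. Define
\[
\mathcal I_n=\E\Big[\E\Big(\sum_{i=1}^nh_i\,\Big|\,O_1,\ldots,O_n\Big)^2\Big],\qquad
D_m=\E\big[\E(h_0\mid O_0,\bar O_1,\ldots,\bar O_m)^2\big].
\]
Here $\mathcal I_n$ is the Fisher information about $u$. The covariance calculation in the next proof resembles those in the theory of algorithmic stability \citep{bousquet2002}.

\begin{lemma}[Leave-One-Out Inequality]\label{lem:loo}
$\mathcal I_n\le6nD_{2n}$.
\end{lemma}

\begin{proof}
Take $n'\ge2$ units and put $a_i=\E(h_i\mid O_i,\bar O_{-i})$. By Jensen's inequality, $\mathcal I_{n'}\le\E(\sum_ia_i)^2$. Also $\E a_i^2=D_{n'-1}$. Because $(L_i,S_i)$ is independent of the other units, $\E(a_i\mid\bar O_{-i})=0$.

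For $i=1,2$, let $b_i=\E(h_i\mid O_i,\bar O_3,\ldots,\bar O_{n'})$. Then $b_2$ is a function of $\bar O_{-1}$ and $b_1$ is a function of $\bar O_{-2}$, so $\E a_1b_2=\E a_2b_1=0$. Given $\theta$ and $\bar O_3,\ldots,\bar O_{n'}$, the variables $b_1,b_2$ are i.i.d., so $\E b_1b_2\ge0$. Therefore
\[
\E a_1a_2=\E(a_1-b_1)(a_2-b_2)-\E b_1b_2\le\E(a_1-b_1)^2=D_{n'-1}-D_{n'-2},
\]
where the last step uses that $b_1$ is a conditional expectation of $a_1$. It follows that
\[
\mathcal I_{n'}\le n'D_{n'-1}+n'(n'-1)(D_{n'-1}-D_{n'-2}).
\]
Both $\mathcal I_n$ and $D_m$ are nondecreasing, by Jensen's inequality. The increments of $D_m$ telescope, so some $n'\in\{n+1,\ldots,2n\}$ has $D_{n'-1}-D_{n'-2}\le D_{2n}/n$. For this $n'$, $\mathcal I_n\le\mathcal I_{n'}\le2nD_{2n}+4nD_{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
We compute the likelihood of $S_0$, show that it is close to a polynomial of degree $q$, and then apply Lemma \ref{lem:loo}. Let $m=2n$ and $d=p-1-m$, so that $d/p\to1$.

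\emph{The likelihood.} Given all the pairs $(L_i,S_i)$, the law of $(H_0,\ldots,H_m)$ is rotation invariant. Their Gram matrix is therefore sufficient for $S_0$. Its entries can be written $S_iS_j+\tilde G_i^\top\tilde G_j$, with independent $\tilde G_i\sim N(0,I_{p-1})$. The revealed units determine $\mathbf s=(S_1,\ldots,S_m)^\top$ and $W=(\tilde G_i^\top\tilde G_j)_{1\le i,j\le m}$. Put $v=W^{-1/2}\mathbf s$. The remaining data are
\[
y:=W^{-1/2}(H_0^\top H_j)_{j=1}^m=S_0v+\zeta,\qquad\|H_0\|^2=S_0^2+\|\zeta\|^2+\chi,
\]
where $\zeta\sim N(0,I_m)$ and $\chi\sim\chi^2_d$ are independent of each other, of $W$ and of all $(L_i,S_i)$. Let $R=\|H_0\|^2-\|y\|^2$ and $\omega=v^\top y$. Multiplying the normal and chi-squared densities shows that, when $R>0$, the likelihood of $S_0=s$ is proportional to
\[
F(s)=e^{s^2/2}\,\big(1+z(s)\big)_+^{(d-2)/2},\qquad z(s)=\frac{2s\omega-s^2(1+\|v\|^2)}{R}.
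\]
Consequently,
\begin{equation}\label{eq:post}
\E(h_0\mid O_0,\bar O_1,\ldots,\bar O_m)=\frac{\int F(s)\,(\pi_1-\pi_0)(ds\mid L_0)}{\int F(s)\,\pi_u(ds\mid L_0)}.
\end{equation}

\emph{A high-probability event.} Let $\kappa^2=n/p+p^{-1/2}$. Given $\mathbf s$, the variable $\|v\|^2=\mathbf s^\top W^{-1}\mathbf s$ is distributed as $\|\mathbf s\|^2/\chi^2_{p-m}$. Moreover,
\[
\omega=S_0\|v\|^2+v^\top\zeta,\qquad R=\chi+S_0^2(1+\|v\|^2)-2S_0\omega.
\]
Thus $\|v\|/\kappa$, $\omega/\kappa$ and $\{R/(d-2)-1\}/\kappa^2$ have bounded moments of each fixed order, uniformly in $u$ and large $n$. Fix a small $\epsilon>0$ and put $r=n^{-\epsilon}/\kappa$, which tends to infinity. By Markov's inequality, the event
\[
\mathcal E=\big\{\|v\|+|\omega|\le r^{-1},\ \ |R/(d-2)-1|\le r^{-2}\big\}
\]
has probability $1-O(n^{-6})$.

\emph{Polynomial approximation.} On $\mathcal E$, for complex $|s|\le r$, we have $|z(s)|\le Cp^{-1/2}$ because $r^2\le\sqrt p$. So $F$ extends analytically to this disc, where
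\[
\log F(s)=\frac{s^2}2\Big\{1-\frac{(d-2)(1+\|v\|^2)}R\Big\}+\frac{(d-2)s\omega}R+O(p|z(s)|^2)=O(1).
\]
By Cauchy's estimates, $F$ is within $Cr^{-(q+1)}$ of its degree-$q$ Taylor polynomial on $[-N,N]$. Also $F\ge c$ there.

The polynomial contributes nothing to the numerator of \eqref{eq:post}, and the signed measure in that numerator vanishes outside $[-N,N]$. The conditional laws under $\pi_0$, $\pi_1$ and $\pi_u$ give this interval the same mass. Hence \eqref{eq:post} is at most $Cr^{-(q+1)}$ in absolute value on $\mathcal E$.

\emph{Conclusion.} For $n^{-2}\le u\le1-n^{-2}$ we have $|h|\le n^2$, so Lemma \ref{lem:loo} gives
\[
\mathcal I_n\le Cn^{1+2\epsilon(q+1)}\big\{(n/p)^{q+1}+p^{-(q+1)/2}\big\}+O(n^{-1}).
\]
For small $\epsilon$ this tends to zero uniformly in $u$, since $(q+1)(\gamma-1)>1$ and $q\ge1$. For any test $\varphi$,
\[
\Big|\frac{d}{du}\E_u\varphi\Big|=\Big|\E_u\,\varphi\sum_{i=1}^nh_i\Big|\le\mathcal I_n^{1/2}.
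\]
Integrate over this range of $u$. By coupling the units, each of the two remaining intervals changes $\E_u\varphi$ by at most $n\cdot n^{-2}$.
\end{proof}

\subsection{Theorem \ref{thm:main} (Optimal Design Sensitivity)}

\begin{proof}[Proof of (a)]
The procedure is rotation invariant, so its power does not depend on $\theta$. Let $(H',Y')$ be an independent control. The variables $Y'$ and $H^\top H'/\sqrt p$ have uniformly exponential tails, so
\[
\Pr(|Y'H^\top H'|>B)\le C\exp\{-c(\log n)^{3/2}\},
\]
which is smaller than any power of $n$. Hence, with probability tending to one, no entry of any $A_l$ is clipped. Since $\E_0(YH)=c_0\theta$, the Jensen and Cauchy--Schwarz inequalities also show that each fixed moment of $|s(H)-c_0S|$ is smaller than any power of $n$. Because $M\ge(\log n)^3$, it follows that $T\to c_0S$ in all moments, and that $\max_{i\in I_0}|s_i|\le M$ with probability tending to one.

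By Hoeffding's inequality, $\max_{l,i}|\hat s_{li}-s_i|\le M$ except with probability $2mJe^{-t}\to0$. This gives the first half of \eqref{eq:check}.

Without clipping, $A_l=\mathbf H_0\mathbf H_l^\top\operatorname{diag}(Y_u:u\in I_l)$, where $\mathbf H_l$ is the covariate matrix of fold $l$. The Gaussian matrix $\mathbf H_0$ is independent of the remaining product, which has rank at most $m$. The usual bound on the norm of a Gaussian matrix therefore gives, with probability tending to one,
\[
\max_l\|A_l\|_{\rm op}\le C\sqrt m\,(\sqrt m+\sqrt p)\log n\le mM.
\]

So \eqref{eq:check} holds with probability tending to one. The first bound in \eqref{eq:cover} tends to zero, so $\mu_T\in\mathcal C_n$ with probability tending to one as well. When $n_0\ge n\Pr(Z=0)/2$, each fixed $j\le k$ satisfies
\[
\delta_j\le n^{o(1)}(1+p/n)^{j/2}n^{-1/2}\to0.
\]
On these events, for each fixed $a$ and $j\le k$, every $\mu'\in\mathcal C_n$ has $\E_{\mu'}\psi_aS^j$ within a deterministic $o(1)$ of $\E_\mu\psi_a(c_0S)^j$. Dividing the last coordinate by $c_0$ leaves $\xi$ unchanged. Lemma \ref{lem:limit} then gives $\sup_{\mathcal C_n}\xi\le\xi^{(k)}+o_P(1)$. Thus $\hat\tau^-_\Gamma\ge\tau-\xi^{(k)}-o_P(1)$.
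\end{proof}

For part (b), we first show that one more moment can be matched at no cost.

\begin{lemma}[Exact Moment Matching]\label{lem:match}
Let $k$ be even and $x<\xi^{(k)}$. There are $N<\infty$ and a law $\mu''$ such that $\xi(\mu'')>x$ and the following hold. The law of $L$ is the same under $\mu''$ and $\mu$. Their conditional laws of $S$ given $L$ agree outside $[-N,N]$ and share their first $k+1$ moments.
\end{lemma}

\begin{proof}
Choose $\mu'\in\mathcal M_k$ and $\epsilon\in(0,1)$ with $(1-\epsilon)\xi(\mu')>x$. Fix a value of $L$, and let $\pi,\pi'$ be the conditional laws of $S$ under $\mu,\mu'$. Put $\Delta=\int s^kd(\pi-\pi')\ge0$, which is zero when $k=0$. For integers $A\ge1$, define
\[
\nu_A=\pi'|_{[-A,A]}+\pi|_{[-A,A]^c}+\Delta A^{-k}\,\mathrm{Dirac}(A).
\]
As $A\to\infty$, its moments of orders $0,\ldots,k$ converge to those of $\pi$. The discrepancy $e_A=\int s^{k+1}d(\pi-\nu_A)$ is $O(A)$.

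Add mass $|e_A|A^{-2(k+1)}$ at $\operatorname{sign}(e_A)A^2$, and call the result $\nu_A'$. Since $k+1$ is odd, this removes the discrepancy. It changes each lower moment by $O(1/A)$. Thus $d_{j,A}:=\int s^jd(\pi-\nu'_A)\to0$ for $0\le j\le k+1$, and $\nu'_A\to\pi'$ in total variation.

Let $p_0,\ldots,p_{k+1}$ be polynomials with $\int_{-1}^1s^ip_j(s)\,ds=\ind\{i=j\}$ for $0\le i,j\le k+1$. Set
\[
\pi''_A=\epsilon\pi+(1-\epsilon)\Big\{\nu_A'+\sum_jd_{j,A}\,p_j(s)\ind\{|s|\le1\}\,ds\Big\}.
\]
This measure has mass one, has the required moments, and equals $\pi$ outside $[-A^2,A^2]$. By Assumption \ref{as:fav}, the density of $\pi$ is bounded away from zero on $[-1,1]$, so $\pi''_A$ is nonnegative for all large $A$. At values of $L$ where it is not nonnegative, replace it by $\pi$.

The construction is measurable in $L$. By dominated convergence, the resulting joint laws converge in total variation to $\epsilon\mu+(1-\epsilon)\mu'$. By Lemma \ref{lem:cont}, their values of $\xi$ converge to a limit that is at least $(1-\epsilon)\xi(\mu')>x$. Take $A$ large.
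\end{proof}

\begin{proof}[Proof of (b) and (c)]
Apply Lemma \ref{lem:match} with $x=\tau$, and define $Q_\theta$ as follows. Draw $(V,Z)$ as in the favorable situation. Draw $(Y^\circ,S)$ from $\mu''(\cdot\mid V)$, and let $G\sim N(0,I_p)$ be independent. Put $Y=Y^\circ+\tau Z$ and $H=S\theta+(I-\theta\theta^\top)G$. The same construction with $\mu$ in place of $\mu''$ gives $P_\theta$.

Under $Q_\theta$, the law of $(V,Z,Y)$ is unchanged, and $H$ is independent of $Z$ given $V$. Hence $w$ is still the correct weight, Assumption \ref{as:sampling} holds, and $\tau(w)=\tau$. By Jensen's inequality, averaging an outcome model over $G$ cannot increase its loss. So $\xi(Q_\theta)=\xi(\mu'')>\tau$, and $Q_\theta\in\mathcal H_\Gamma$ for every $\theta$.

Apply Theorem \ref{thm:tv} with label $(V,Z,Y)$ and $q=k+1$. It gives
\[
\int\E_{P_\theta}\varphi_n\,d\theta=\int\E_{Q_\theta}\varphi_n\,d\theta+o(1)\le\alpha+o(1).
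\]

For (c), the sets $\mathcal M_k$ decrease and contain $\mu$. Apply Lemma \ref{lem:limit} with $k=\infty$ to laws $\mu_n\in\mathcal M_{2n}$ satisfying $\xi(\mu_n)\ge\xi^{(2n)}-1/n$.
\end{proof}

\subsection{Theorem \ref{thm:vbm} (A Single Transition for the Variance-Based Model)}

\begin{proof}
Given $L$, the function $(Y-\eta(V)-\beta S)^2$ is quadratic in $S$ with positive leading coefficient. Its expectation under any $\mu'\in\mathcal M_2$ is therefore at most $\sigma^2$, the minimal squared error under $\mu$. By \eqref{eq:vbm}, $\xi^{(2)}=\xi^{(\infty)}$.

For $\gamma<3/2$, Theorem \ref{thm:main}(a) gives power tending to one whenever $\xi^{(\infty)}<\tau$. Otherwise $P_\theta$ itself belongs to the null. For $\gamma>3/2$, apply Theorem \ref{thm:main} with $k=0$, where the minimal squared error is $\sigma^2+\beta^2$. Solving $\xi=\tau$ for $R^2$ gives both formulas.
\end{proof}

\subsection{Theorem \ref{thm:msm} (Infinitely Many Transitions for the Marginal Sensitivity Model)}

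\begin{lemma}[Absolute Deviations under Moment Matching]\label{lem:abs}
Let $k\ge2$ be even and $G\sim N(0,1)$. If $\E R^j=\E G^j$ for $j<k$ and $\E R^k\le\E G^k$, then
\[
\sup_x\big|\E|R-x|-\E|G-x|\big|\le C/k
\]
for a universal constant $C$.
\end{lemma}

\begin{proof}
Let $A=\sqrt k/4$. For $|u|\le A$, Taylor's theorem gives
\begin{equation}\label{eq:cf}
|\E e^{iuR}-e^{-u^2/2}|\le\frac{2(u^2/2)^{k/2}}{(k/2)!}\le2^{1-k}(|u|/A)^k.
\end{equation}
The concentration inequality of \citet{esseen1966} states that $\Pr(|R-x|\le1/A)\le CA^{-1}\int_{-A}^A|\E e^{iuR}|\,du$ for all $x$. By \eqref{eq:cf}, this probability is at most $C/A$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. From $|x|=\frac2\pi\int_0^\infty(1-\cos ux)u^{-2}du$, we get
\[
|x|=\frac2\pi\int_0^\infty\frac{1-\chi(u/A)\cos ux}{u^2}\,du-\frac{e(Ax)}A,\qquad
e(y):=\frac2\pi\int_0^\infty\frac{1-\chi(u)}{u^2}\cos(uy)\,du.
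\]
Evaluate this identity at $R-x$ and at $G-x$. By \eqref{eq:cf}, the expectations of the first term differ by at most $C2^{-k}/A$. Two integrations by parts give $|e(y)|\le C/(1+y^2)$. Summing the concentration bound over intervals of length $1/A$ shows that the second term has expected absolute value at most $C/A^2$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:msm}]
\emph{Orders $0$, $2$ and $\infty$.} Direct integration gives $\min_a\E\rho_\Lambda(\varepsilon-a)=b(\Lambda)$, attained at $z_\Lambda$. Since $\E_0w=1$, the formulas for $\xi^{(0)}$ and $\xi^{(\infty)}$ follow.

A variable in $[\Lambda^{-1},\Lambda]$ with mean one has variance at most $(\Lambda-1)^2/\Lambda$. For $\mu'\in\mathcal M_2$, we have $\E_{\mu'}w(Y-\eta(V)-\beta S)^2\le\sigma^2$. By the Cauchy--Schwarz inequality, every admissible $w^*$ has bias
\[
\E_{\mu'}(w^*-w)(Y-\eta(V)-\beta S)\le\sigma(\Lambda-1)/\sqrt\Lambda.
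\]
Lemma \ref{lem:sharp}, with $(V,S)$ as the covariates, now bounds $\xi^{(2)}$.

We next prove that, uniformly for $\Lambda$ in compact subsets of $(1,\infty)$,
\begin{equation}\label{eq:gap}
c/k\le\xi_\Lambda^{(k)}-\xi_\Lambda^{(\infty)}\le C/k.
\end{equation}
Let $g=\eta(V)+\beta S+\sigma z_\Lambda$, the optimal outcome model under $\mu$.

\emph{Upper bound.} Under $\mu$, $S$ given $L$ is normal with variance $\sigma^2/(\sigma^2+\beta^2)$. After the same standardization, its conditional law under any $\mu'\in\mathcal M_k$ satisfies the hypotheses of Lemma \ref{lem:abs}. The loss $\rho_\Lambda(r)$ is a linear combination of $r$ and $|r|$, and the conditional means agree. Hence
\[
\xi(\mu')\le\E_{\mu'}w\rho_\Lambda(Y-g)\le\xi^{(\infty)}+C/k.
\]

\emph{Lower bound.} Use the coordinates $x=\beta S$ and $r=Y-g$. Under $\mu$ they are independent of $V$, with joint density at least $c_1e^{-A(x^2+r^2)}$ for some $c_1>0$ and $A\ge1$. Let $N=k/2+1$ and $d=(8AN)^{-1/2}$. For $|j|\le N$, put
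\[
a_j=\binom{2N}{N+j}\Big/\binom{2N}N=\prod_{i=1}^{|j|}\Big(1-\frac{|j|}{N+i}\Big)\le e^{-j^2/(2N)}.
\]
Define $F(x,r)=\ind\{0<x<1\}\big(\ind\{d/2<r<d\}-\ind\{0<r<d/2\}\big)$, and add to the density the perturbation
\[
\Delta(x,r)=c_1e^{-4A}\sum_{j=-N}^N(-1)^ja_jF(x+jd,\,r-jd).
\]
The terms have disjoint supports. On the support of term $j$, $x^2+r^2\le4+4j^2d^2$, so the original density is at least $c_1e^{-4A}a_j$. The perturbed density is therefore nonnegative. It defines a law $\mu'$, with $(x,r)$ still independent of $V$.

For bounded $\psi$, the integral of $\psi(x+r)x^iF(x+jd,r-jd)$ is a polynomial in $j$ of degree at most $i$. The alternating binomial sum annihilates it when $i<2N$. Since $Y=\eta(V)+\sigma z_\Lambda+x+r$, the law of $L$ and the first $k+1$ conditional moments of $S$ are unchanged. In particular, $\mu'\in\mathcal M_k$.

For each $x$, the perturbation integrates to zero over $r>0$ and over $r<0$ separately. So the law of $(V,S)$ is unchanged, and $g$ remains an optimal conditional quantile. The slope of $\rho_\Lambda$ is $\Lambda-1$ on the terms with $j\ge0$ and $-(1-\Lambda^{-1})$ on the others. Since $a_0=1$, $a_j=a_{-j}$ and $\sum_j(-1)^ja_j=0$, the corresponding sums of $(-1)^ja_j$ are $1/2$ and $-1/2$. Finally $\iint rF=d^2/4$. Thus
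\[
\xi(\mu')-\xi^{(\infty)}=\iint\rho_\Lambda(r)\Delta(x,r)\,dx\,dr=c_1e^{-4A}\,\frac{d^2}8\,(\Lambda-\Lambda^{-1})\ge\frac ck,
\]
which proves \eqref{eq:gap}.

\emph{Design sensitivities.} For $1<\Lambda<\Lambda'$,
\[
\frac{1-1/\Lambda'}{1-1/\Lambda}\,\rho_\Lambda\le\rho_{\Lambda'}\le\frac{\Lambda'-1}{\Lambda-1}\,\rho_\Lambda.
\]
Each $\xi_\Lambda^{(k)}$ is therefore continuous and strictly increasing. Its difference quotients are bounded above and away from zero on compact subsets of $(1,\infty)$. Since $b(\Lambda)$ runs from $0$ to $\infty$, the roots exist, are unique, and lie in $[\widetilde\Lambda_0,\widetilde\Lambda_\infty]\subset(1,\infty)$. Evaluating \eqref{eq:gap} at $\widetilde\Lambda_k$ shows that $\xi^{(\infty)}_{\widetilde\Lambda_\infty}-\xi^{(\infty)}_{\widetilde\Lambda_k}$ has exact order $1/k$. Hence so does $\widetilde\Lambda_\infty-\widetilde\Lambda_k$.

For the last claim, take $c$ small enough that the law $\mu'$ just constructed has $\xi(\mu')>\tau$ whenever $\widetilde\Lambda_\infty-c/k<\Lambda\le\widetilde\Lambda_\infty$. Its perturbation has bounded support in $S$ and preserves $k+1$ conditional moments, so it can serve as $\mu''$ in the proof of Theorem \ref{thm:main}(b). Because it preserves the law of $(V,S)$, the resulting null laws have $H\sim N(0,I_p)$ independent of $(V,Z)$. For larger $\Lambda$, the favorable law itself belongs to the null.
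\end{proof}

\end{document}
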